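# When is the Minimum Expected Loss estimator admissible? Exact results for ratios, tangency portfolios and instrumental variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian Minimum Expected Loss (MELO) estimator of a rational function is computed from an improper prior, so nothing guarantees that it cannot be uniformly improved. We ask when it can. In the normal linear model with unknown variance, we prove that the MELO estimator of any number of homogeneous rational functions of a common degree is admissible. With known variance, the MELO estimator of $K$ ratios with a common denominator is admissible if and only if $K\le 2$. Having to estimate the variance therefore removes a Stein effect. We also find the exact amount of shrinkage that admissibility requires for ratios and for tangency portfolios. The MELO portfolio always falls short of it, and we dominate it in closed form. In the exactly identified instrumental variables model with an intercept and unknown covariance matrix, the MELO estimator and Fuller's estimator with constant 4 are admissible under mean squared error, whereas Fuller's estimator with constant 1 is not.

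## 1 Introduction

Optimal inputs, portfolio weights and structural coefficients are ratios of parameters, and their plug-in estimators typically have infinite mean squared error. The Minimum Expected Loss (MELO) approach of Zellner (1978) avoids this by minimizing a posterior quadratic loss weighted by the squared denominator. Ramírez-Hassan and Correa-Giraldo (2018), hereafter RC, extend the approach to general rational functions and report large gains over the plug-in estimator in small and noisy samples.

Beating an estimator of infinite risk leaves open whether the MELO estimator can itself be beaten. RC point out that improper priors may give infinite Bayes risk, and then the usual proof that a Bayes rule is admissible does not apply. Moreover, they estimate vectors of up to 100 ratios under a flat prior, a situation in which the result of James and Stein (1961) suggests inadmissibility.

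We find that the answer depends on what is known about the errors. When the error variance is unknown, the MELO estimator of homogeneous rational functions is admissible in every dimension, because it is also the Bayes rule of a second prior whose Bayes risk is finite. When the variance is known, it is inadmissible as soon as three ratios share a denominator. When a whole covariance matrix is unknown, two of RC's examples give opposite answers: their tangency portfolio is inadmissible, and their instrumental variables estimator with one instrument and an intercept is admissible.

The closest earlier work concerns the control problem, where the numerator and the variance are both known. Zaman (1981), Berger, Berliner and Zaman (1982) and Berliner (1983) study it, and the flat prior rule is admissible there exactly up to dimension four. Montiel Olea, Plagborg-Møller and Wolf (2026) extend the positive part to several known targets, with known covariance and at most four coefficients. For one ratio with unknown variance, Kubokawa and Robert (1994) dominate the classical calibration estimator by a truncation in the manner of Stein (1964), and prove that the inverse regression estimator is admissible. These are the points $c=0$ and $c=1$ of the family that we classify, and our truncations follow their idea. Andrews and Mikusheva (2026) dominate two stage least squares with three or more instruments and known covariance. Fuller (1977) compares the members of his family by asymptotic expansions. To our knowledge, their exact admissibility under an unknown covariance matrix had not been established for the exactly identified model. For the mean vector itself, Maruyama and Strawderman (2023) find the same admissibility boundary for known and unknown scale within their class of priors, in contrast with our results for ratios.

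Two of our tools are borrowed. Priors under which the spread of the mean compensates for the error variance come from the testing theory of Lehmann and Stein (1948) and Kiefer and Schwartz (1965). The limiting arguments follow Blyth (1951), Brown (1971) and Brown and Hwang (1982).

Section 2 gives the results for the linear model. Section 3 treats three of RC's problems, and Section 4 concludes. The Appendix contains all the proofs.

## 2 Theoretic framework

The quantities of interest are $g_k(\theta)=l_k(\theta)/m_k(\theta)$, $k=1,\dots,K$. The MELO loss and estimator are

$$
\mathcal L(\theta,d)=\sum_{k=1}^K\{m_k(\theta)d_k-l_k(\theta)\}^2,\qquad 
\hat\omega_k^*=\frac{E[m_kl_k\mid\text{data}]}{E[m_k^2\mid\text{data}]}. \tag{1}
$$

Write $\vartheta$ for the full parameter, $\mathcal R(\vartheta,\delta)$ for the risk of an estimator $\delta$, and $B(\Pi,\delta)=\int\mathcal R(\vartheta,\delta)\,\Pi(d\vartheta)$ for its Bayes risk under a $\sigma$-finite prior. An estimator is admissible if no other has a risk that is nowhere larger and somewhere smaller.

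Suppose that all the denominators equal $m$. Then $\mathcal L=m^2|d-g|^2$ where $m\neq0$, and all estimators have the same risk where $m=0$. In that case, admissibility under (1) is the same as admissibility under ordinary mean squared error.

### 2.1 Assumptions

**A. Likelihood.** We observe independent $Z\sim\mathcal N_p(\theta,\sigma^2I)$ and $S\sim\sigma^2\chi^2_n$, with $\theta$ and $\sigma$ unknown.

This is the canonical form of the normal linear regression model. The origin of $\theta$ may be placed at any fixed value of the coefficients.

**B. Objective function.** The $l_k$ and $m_k$ are homogeneous polynomials of one common degree $r\ge1$, no $m_k$ is identically zero, and $n>2r$.

The last condition ensures that the posterior expected loss is finite. There is no restriction on $K$ or $p$.

**C. Prior density.** The estimator $\hat\omega^*$ is computed from the diffuse prior $d\theta\,d\sigma/\sigma$. We denote the resulting posterior expected loss by $\bar{\mathcal L}(d\mid z,S)$.

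### 2.2 Unknown variance

**Proposition 2.1.** *Assume **A** to **C**. Let $\Pi$ be the prior under which $\sigma^2$ has density $\sigma^{-2}(1-\sigma^2)^{n/2-2r-1}$ on $(0,1)$ and $\theta\mid\sigma\sim\mathcal N_p(0,(1-\sigma^2)I)$. Then, for every estimator $\delta$,*

$$
B(\Pi,\delta)=(2\pi)^{-p/2}\iint \bar{\mathcal L}\big(\delta(z,S)\mid z,S\big)\,\frac{e^{-(|z|^2+S)/2}}{S}\,dz\,dS . \tag{2}
$$

*This integral is finite for $\delta=\hat\omega^*$. Consequently, the MELO estimator is admissible for all $K$ and $p$.*

Proof: See Appendix 5.2.

Assumption **B** cannot simply be dropped. If $m_k=1$, $l_k=\theta_k$ and $K=p\geq3$, the MELO estimator is $Z$, which the James–Stein estimator dominates.

We next ask how much shrinkage is needed. Let $X$ be one coordinate of $Z$, with mean $\mu$, and let $Y$ consist of $K$ other coordinates, with mean $\nu$. To estimate $\nu/\mu$ under the loss $|\mu d-\nu|^2$, consider

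$$
\hat\omega_c=\frac{XY}{X^2+cS},\qquad c>0 .
$$

The MELO estimator has $c=1/(n-2)$.

**Proposition 2.2.** *Assume **A** with $n\geq2$. For every $K\ge1$, $\hat\omega_c$ is admissible if and only if $c\ge1/(n-1)$. If $c<1/(n-1)$, the estimator*

$$
\min\Big\{\frac1{X^2+cS},\ \frac{n-1}{X^2+S}\Big\}XY
$$

*has strictly smaller risk whenever $\mu\ne0$.*

Proof: See Appendix 5.3.

Thus the posterior mean $S/(n-2)$ of the variance gives an admissible estimator, but the unbiased estimate $S/n$ does not.

### 2.3 Known variance

Now let $\sigma=1$ be known and $Z=(X,Y)$. The flat prior gives $\hat\omega^*=XY/(1+X^2)$.

**Proposition 2.3.** *With known variance, the MELO estimator of $\nu/\mu$ is admissible if and only if $K\le2$.*

Proof: See Appendix 5.4.

The case $K=2$ has three unknown means, so the critical dimension counts ratios rather than parameters. For $K\ge3$ the proof constructs a dominating estimator. It adds a James–Stein type correction in $Y$, multiplied by a kernel that oscillates in $X$ near zero. By Proposition 2.1, no analogous improvement exists when the variance is unknown, however large $n$ is.

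## 3 Applications

### 3.1 Optimal input

For a quadratic production function with coefficients $\beta_1,\beta_2$ and relative input price $\pi_0$, the optimal input is $(\pi_0-\beta_1)/(2\beta_2)$. Both numerator and denominator are homogeneous of degree one in $(\beta_1-\pi_0,\beta_2)$. By Proposition 2.1, RC's estimator is admissible under mean squared error for every full rank design with $n\ge3$. The same holds for the joint estimation of the optimal inputs of any number of firms with a common error variance, under the loss (1).

### 3.2 Portfolio selection

Take $N\geq L+3$ independent normal vectors of excess returns on $L\ge2$ assets. Let $Z\sim\mathcal N_L(\theta,\Sigma)$ be $\sqrt N$ times their mean, and let $\mathbf S\sim\mathcal W_L(N-1,\Sigma)$ be their centered sum of squares. With $\psi=\Sigma^{-1}\theta$, the tangency portfolio is $\psi/\mathbf 1^T\psi$, and the loss is $|(\mathbf 1^T\psi)w-\psi|^2$. Define

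$$
\hat w^{\rm plug}=\frac{\mathbf S^{-1}Z}{\mathbf 1^T\mathbf S^{-1}Z},\qquad 
\hat w^{\rm min}=\frac{\mathbf S^{-1}\mathbf 1}{\mathbf 1^T\mathbf S^{-1}\mathbf 1},\qquad 
t^2=\frac{(\mathbf 1^T\mathbf S^{-1}Z)^2}{(\mathbf 1^T\mathbf S^{-1}\mathbf 1)(1+Z^T\mathbf S^{-1}Z)},
$$

and, for $c>0$,

$$
\hat w_c=\lambda_c\,\hat w^{\rm plug}+(1-\lambda_c)\,\hat w^{\rm min},\qquad 
\lambda_c=\frac{(1-c)t^2}{c+(1-c)t^2}.
$$

Kan and Zhou (2007) combine the same two sample portfolios under a different, utility based, criterion.

**Proposition 3.1.**

*(a) The MELO portfolio under RC's prior $|\Sigma|^{-(L+1)/2}$ is $\hat w_c$ with $c=1/(N+1)$.*

*(b) $\hat w_c$ is admissible if and only if $c\ge1/(N-L-1)$.*

*(c) For smaller $c$, replacing $\lambda_c$ by*

$$
\min\Big\{\lambda_c,\ (N-L-2)\frac{t^2}{1-t^2}\Big\}
$$

*strictly lowers the risk whenever $\mathbf 1^T\psi\neq0$. In particular, the MELO portfolio is inadmissible.*

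Proof: See Appendix 5.5.

For the MELO portfolio the cap binds when $t^2<(L+2)/\{N(N-L-1)\}$. Near $t=0$ it multiplies the weight on the plug-in portfolio by $(N-L-2)/N$. This factor is $0.15$ in RC's design with 100 assets and 120 periods.

### 3.3 Exactly identified structural model

Consider one endogenous regressor, one instrument and $J$ included exogenous regressors, with normal errors. An orthogonal transformation reduces the data to three independent parts:

- a pair $(X,Y)\sim\mathcal N_2((\mu,\nu),\Sigma)$, the scaled coefficients of the instrument in the first stage and in the reduced form;
- a residual matrix $\mathbf S\sim\mathcal W_2(n,\Sigma)$, where $n=N-J-1$;
- $J$ further normal pairs with unrestricted means and covariance $\Sigma$.

The structural coefficient is $\nu/\mu$, and $\Sigma$ is unknown. The $k$-class estimator with $k=1-c$ is

$$
\hat\beta_c=\frac{XY+cS_{12}}{X^2+cS_{11}} .
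$$

RC's prior $|\Sigma|^{-3/2}$ gives $E[\Sigma\mid\text{data}]=\mathbf S/(n-3)$, so the MELO estimator has $c=1/(n-3)$. Fuller's estimator with constant $a$ has $c=a/n$.

**Proposition 3.2.** *Let $n\ge5$ and $0<c<1$.*

*(a) If $J\in\{0,1\}$ and $c\ge1/(n-2-J)$, then $\hat\beta_c$ is admissible among all estimators.*

*(b) For any $J$, if $c<1/(n-1)$, then $\hat\beta_c$ is dominated, strictly whenever $\mu\neq0$, by*

$$
\frac{S_{12}}{S_{11}}+\min\Big\{\frac1{X^2+cS_{11}},\ \frac{n-1}{X^2+S_{11}}\Big\}X\Big(Y-\frac{S_{12}}{S_{11}}X\Big).
$$

Proof: See Appendix 5.6.

For $J\le1$, therefore, the MELO estimator and Fuller's estimator with constant 4 are admissible under mean squared error. This covers the model in RC's application to the colonial origins of development, where the only included regressor is the intercept. For $J\ge2$, the case $J=0$ gives admissibility among estimators that depend only on $(X,Y,\mathbf S)$.

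Fuller's estimator with constant 1 is inadmissible for every $J$. Our modification changes it only when the first stage $F$ statistic is below $1/(n-2)$, so we do not claim a large gain.

## 4 Concluding remarks

With an unknown error variance, the MELO estimator of homogeneous rational functions has an exact finite sample justification in any dimension. That justification fails for three or more ratios with known variance. It also fails for the tangency portfolio, where the required shrinkage grows with the number of assets and the MELO constant does not.

Propositions 2.2, 2.3 and 3.1 are complete classifications, but Proposition 3.2 is not. It leaves open the interval $1/(n-1)\le c<1/(n-2-J)$ for $J\le1$, and admissibility among all estimators for $J\ge2$. All our results use normality, and we do not claim that the dominating estimators are themselves admissible.

## References

Andrews, I. and Mikusheva, A. (2026). AI in econometric theory: An example. arXiv:2610.35831.

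Berger, J. O., Berliner, L. M. and Zaman, A. (1982). General admissibility and inadmissibility results for estimation in a control problem. *Annals of Statistics*, 10:838–856.

Berliner, L. M. (1983). Improving on inadmissible estimators in the control problem. *Annals of Statistics*, 11:814–826.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Annals of Mathematical Statistics*, 22:22–42.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics*, 42:855–903.

Brown, L. D. and Hwang, J. T. (1982). A unified admissibility proof. In *Statistical Decision Theory and Related Topics III*, volume 1, 205–230.

Fuller, W. A. (1977). Some properties of a modification of the limited information estimator. *Econometrica*, 45:939–953.

James, W. and Stein, C. (1961). Estimation with quadratic loss. In *Proceedings of the Fourth Berkeley Symposium*, volume 1, 361–379.

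Kan, R. and Zhou, G. (2007). Optimal portfolio choice with parameter uncertainty. *Journal of Financial and Quantitative Analysis*, 42:621–656.

Kiefer, J. and Schwartz, R. (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. *Annals of Mathematical Statistics*, 36:747–770.

Kubokawa, T. and Robert, C. P. (1994). New perspectives on linear calibration. *Journal of Multivariate Analysis*, 51:178–200.

Lehmann, E. L. and Stein, C. (1948). Most powerful tests of composite hypotheses. I. Normal distributions. *Annals of Mathematical Statistics*, 19:495–516.

Maruyama, Y. and Strawderman, W. E. (2023). On admissible estimation of a mean vector when the scale is unknown. *Bernoulli*, 29(1).

Montiel Olea, J. L., Plagborg-Møller, M. and Wolf, C. K. (2026). Optimal policy with noisy sufficient statistics. arXiv:2610.40582.

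Ramírez-Hassan, A. and Correa-Giraldo, M. (2018). Focused econometric estimation for noisy and small datasets: A Bayesian Minimum Expected Loss estimator approach. arXiv:1809.06996.

Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. *Annals of the Institute of Statistical Mathematics*, 16:155–160.

Zaman, A. (1981). A complete class theorem for the control problem and further results on admissibility and inadmissibility. *Annals of Statistics*, 9:812–821.

Zellner, A. (1978). Estimation of functions of population means and regression coefficients including structural coefficients: A minimum expected loss (MELO) approach. *Journal of Econometrics*, 8:127–158.

## 5 Appendix

Throughout, $C$ is a finite constant that may change from line to line, $\varphi$ is the standard normal density, and $f_\vartheta$ is the sampling density. Since the losses are convex, it suffices to consider nonrandomized estimators based on sufficient statistics.

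### 5.1 Two lemmas

For each prior $\Pi$ used below and almost every data point, $\int\mathcal L(\vartheta,d)f_\vartheta\,\Pi(d\vartheta)$ is a finite quadratic function of $d$. Its leading term is $d^TD_\Pi d$, with $D_\Pi$ positive definite. Let $\delta_\Pi$ be its minimizer. Completing the square gives

$$
B(\Pi,\delta)=B(\Pi,\delta_\Pi)+\|\delta-\delta_\Pi\|_\Pi^2,\qquad \|e\|^2_\Pi=\int e^TD_\Pi e , \tag{3}
$$

where the integral is over the sample space.

**Lemma 5.1** (Blyth's method). *Suppose that $B(\Pi_i,\delta_{\Pi_i})<\infty$, that the smallest eigenvalue of $D_{\Pi_i}$ has positive limit inferior almost everywhere, and that $\|\delta_0-\delta_{\Pi_i}\|_{\Pi_i}\to0$. Then $\delta_0$ is admissible. In particular, a Bayes rule with finite Bayes risk is admissible.*

*Proof.* If $\delta$ is at least as good as $\delta_0$, then (3) gives $\|\delta-\delta_{\Pi_i}\|_{\Pi_i}\le\|\delta_0-\delta_{\Pi_i}\|_{\Pi_i}$. Hence $\|\delta-\delta_0\|_{\Pi_i}\to0$, and $\delta=\delta_0$ almost everywhere by Fatou's lemma. ∎

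Propositions 2.2 and 3.1 both reduce to the following problem. The data are $(u,T)$, where $u=(x,y)\in\mathbb R\times\mathbb R^K$ and $s=1-|u|^2>0$. Given $T$, the density of $u$ is proportional to

$$
e^{\chi\,\xi^Tu}\,s^{n_*/2-1},\qquad n_*\ge2 .
$$

Here $\chi>0$ and $\xi=(\xi_0,\xi_1)\in\mathbb R\times\mathbb R^K$ depend on $\vartheta$ and $T$. The loss is $Q_T(\xi_0d-\xi_1)$, where $Q_T$ is a positive definite quadratic form, which we identify with its matrix. Put $c_*=1/(n_*-1)$ and

$$
t=\frac{x}{\sqrt{x^2+s}},\qquad \phi_c=\frac1{t^2+c(1-t^2)},\qquad d_c=\frac{xy}{x^2+cs}=\phi_c\frac{xy}{x^2+s}.
$$

**Lemma 5.2.**

*(a) If $0<c<c_*$, replacing $\phi_c$ by $\min\{\phi_c,n_*-1\}$ strictly lowers the conditional risk given $T$ whenever $\xi_0\ne0$.*

*(b) Suppose that for every $c>c_*$ there is a prior $\Pi_c$ such that*

$$
\int\xi\xi^Tf_\vartheta(u,T)\,\Pi_c(d\vartheta)=H_c(T)\,s^{\varepsilon-3/2}(uu^T+csI),\qquad \varepsilon=\tfrac12\big(n_*-1-\tfrac1c\big). \tag{4}
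$$

*Suppose also that, for $c\in[c_*,\infty)$, $H_c(T)$ is positive and continuous in $c$, and $\int H_c\operatorname{tr}Q_T\,dT$ is locally bounded. Then $d_c$ is admissible for every $c\ge c_*$.*

*Proof.* Let $\varrho=(1-|y|^2)^{1/2}$. Then $x=\varrho t$, $s=\varrho^2(1-t^2)$ and $du=\varrho\,dt\,dy$.

(a) Rescaling $\xi$ only rescales the conditional loss, so take $\chi=1$. Write $Q=Q_T$, condition also on $|t|>0$, and put $a=\xi_0|t|\ne0$. Summing over the sign of $t$, the conditional risk of $\phi\,ty/\varrho$ is proportional to

$$
M(\phi)=\int_{|y|<1}\varrho^{n_*-1}e^{\xi_1^Ty}\Big[\cosh(a\varrho)\Big\{\frac{a^2\phi^2Q(y)}{\varrho^2}+Q(\xi_1)\Big\}-\frac{2a\phi\sinh(a\varrho)}{\varrho}\,\xi_1^TQy\Big]dy .
$$

The function $F(\varrho)=\varrho^{n_*-2}\sinh(a\varrho)$ vanishes on $|y|=1$ and has an integrable gradient in $y$. Integration by parts gives

$$
\int e^{\xi_1^Ty}F\,\xi_1^TQy\,dy=-\int e^{\xi_1^Ty}\{F\operatorname{tr}Q-F'Q(y)/\varrho\}\,dy .
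$$

Therefore

$$
\tfrac12M'(\phi)=\int e^{\xi_1^Ty}\big[aF\operatorname{tr}Q+a^2\varrho^{n_*-3}Q(y)\,\Gamma_\phi(a\varrho)\big]dy,
$$

where

$$
\Gamma_\phi(v)=(\phi-1)\cosh v-(n_*-2)\frac{\sinh v}{v}. \tag{5}
$$

Since $\cosh v\ge\sinh(v)/v$, we have $\Gamma_\phi\ge0$ for $\phi\ge n_*-1$. Also $aF>0$. So $M$ is strictly increasing on $[n_*-1,\infty)$. Finally, $\phi_c>n_*-1$ for small $|t|$, an event of positive probability.

(b) Let $c>c_*$, so that $\varepsilon>0$. By (4),

$$
B(\Pi_c,\delta)=\iint H_c\,s^{\varepsilon-3/2}\Big[(x^2+cs)Q_T(\delta-d_c)+cs\operatorname{tr}Q_T+\frac{cs\,Q_T(y)}{x^2+cs}\Big]du\,dT .
$$

Thus $d_c$ is the Bayes rule. The last two terms in brackets add up to at most $C\operatorname{tr}Q_T\cdot s/(x^2+s)$, and

$$
\int_{|u|<1}\frac{s^{\varepsilon-1/2}}{x^2+s}\,du=\int_{-1}^1(1-t^2)^{\varepsilon-1/2}dt\int_{|y|<1}(1-|y|^2)^{\varepsilon-1}dy\le\frac C\varepsilon . \tag{6}
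$$

The Bayes risk is therefore finite, and $d_c$ is admissible.

For the endpoint, let $c\downarrow c_*$. Since $c-c_*=2cc_*\varepsilon$,

$$
(x^2+cs)\,Q_T(d_{c_*}-d_c)=\frac{(c-c_*)^2x^2s^2Q_T(y)}{(x^2+cs)(x^2+c_*s)^2}\le C\varepsilon^2\operatorname{tr}Q_T\,\frac{s}{x^2+s}.
$$

By (6), $\|d_{c_*}-d_c\|^2_{\Pi_c}\le C\varepsilon\to0$. The matrices $D_{\Pi_c}$ have a positive definite pointwise limit, so Lemma 5.1 applies. ∎

To verify (4) we will use the identity

$$
\int_0^\infty v^{\beta}e^{-vs/2}\big(uu^T+v^{-1}I\big)\,dv=\Gamma(\beta+1)(2/s)^{\beta+1}(uu^T+csI),\qquad\beta=\frac1{2c}, \tag{7}
$$

which holds for every vector $u$ and every $s>0$.

### 5.2 Proof of Proposition 2.1

Put $\kappa=1-\sigma^2$ and $v=\kappa/\sigma^2$, so that $\sigma^{-2}=1+v$ and $\kappa=v/(1+v)$. Under $\Pi$, the measure of $v$ is $\kappa^{n/2-2r}\,dv/v$ on $(0,\infty)$.

Given $v$, the vector $Z$ is $\mathcal N_p(0,I)$, the pair $(\theta,Z)$ is independent of $S$, and

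$$
\theta\mid Z=z\ \sim\ \kappa\,(z+v^{-1/2}e),\qquad e\sim\mathcal N_p(0,I). \tag{8}
$$

By **B**, $\mathcal L(\theta,d)=\kappa^{2r}\mathcal L(z+v^{-1/2}e,d)$. Multiplying this factor $\kappa^{2r}$, the prior density of $v$ and the density of $S$ gives

$$
\frac{\kappa^{n/2}}{v}\cdot\frac{(1+v)^{n/2}S^{n/2-1}e^{-(1+v)S/2}}{2^{n/2}\Gamma(n/2)}
=\frac{e^{-S/2}}{S}\cdot\frac{(S/2)^{n/2}v^{n/2-1}e^{-vS/2}}{\Gamma(n/2)} .
$$

The last fraction is the posterior density of the precision under **C**. When $v$ has this density, $z+v^{-1/2}e$ has the posterior distribution of $\theta$ under **C**. Tonelli's theorem gives (2), and so $\hat\omega^*=\delta_\Pi$.

It remains to show that (2) is finite at $\hat\omega^*$. Fix one component and drop its index. Under **C**, the posterior of $\theta$ is the law of $z+\sqrt S\,\zeta$, where $\zeta$ is a fixed multiple of a Student vector with $n>2r$ degrees of freedom. Put $P=(1+|z|^2+S)^{2r}$.

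The action $d=0$ has posterior expected loss $E\,l(\theta)^2\le CP$. Next, $m(\theta)l(z)-l(\theta)m(z)$ is a polynomial of degree $2r$ in $(z,\sqrt S)$ that is divisible by $\sqrt S$, and its coefficients have degree at most $r$ in $\zeta$. So the action $d=l(z)/m(z)$ has posterior expected loss at most $CPS/m(z)^2$. The MELO action is at least as good as both, and its posterior expected loss is at most

$$
CP\min\{1,S/m(z)^2\}\le CP\,S^{1/(4r)}|m(z)|^{-1/(2r)} .
$$

The power of $S$ makes the factor $1/S$ in (2) integrable at zero. The polynomial $P$ is absorbed by replacing the exponential with $Ce^{-(|z|^2+S)/4}$.

For the integral in $z$, rotate coordinates so that the coefficient of $z_1^r$ in $m$ is nonzero. For fixed $z_2,\dots,z_p$ we then have $|m(z)|\ge C^{-1}\prod_{i=1}^r|z_1-b_i|$, where the $b_i$ are the real parts of the roots. By Hölder's inequality,

$$
\int|m(z)|^{-1/(2r)}e^{-z_1^2/4}dz_1\le C\sup_b\int|z_1-b|^{-1/2}e^{-z_1^2/4}dz_1<\infty ,
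$$

uniformly in the other coordinates. The Bayes risk is finite, and Lemma 5.1 applies. ∎

### 5.3 Proof of Proposition 2.2

First let $p=K+1$. Put $T=|Z|^2+S$ and $u=Z/\sqrt T$. This is the setting of Lemma 5.2, with

$$
n_*=n,\qquad \xi=\theta,\qquad \chi=\sqrt T/\sigma^2,\qquad Q_T=I,\qquad d_c=\hat\omega_c .
$$

The risks are finite, because $|\hat\omega_c|^2\le C|Y|^2/(X^2+S)$ and $n\ge2$. Part (a) of the lemma gives the domination.

For admissibility, keep the conditional prior of $\theta$ given $v$ from Appendix 5.2, and give $v$ the density $v^\beta\kappa^{-2}(1+v)^{-n/2}$, with $\beta=1/(2c)$. By (8), $E[\theta\theta^T\mid z,v]=\kappa^2(zz^T+I/v)$. By (7), the integral of $\theta\theta^T$ against the prior and the density of $(Z,S)$ is proportional to

$$
e^{-T/2}S^{n/2-\beta-2}(zz^T+cSI).
$$

Since $dz\,dS=T^{p/2}du\,dT$, we obtain (4) with

$$
H_c(T)=C\,2^{\beta}\,\Gamma(\beta+1)\,T^{(n+p)/2-\beta-1}e^{-T/2}.
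$$

For $c\ge1/(n-1)$ we have $\beta\le(n-1)/2$, so the conditions of part (b) hold.

If $p>K+1$, adjoin the remaining coordinates of $Z$ to $T$, and give their means the same conditional prior. These coordinates are then standard normal for every $v$, so they only multiply $H_c$ by a fixed probability density. ∎

### 5.4 Proof of Proposition 2.3

**Admissibility for $K\le2$.** Use the prior densities $e^{-\lambda|\theta|^2/2}$, $0<\lambda\le1$. The Bayes risks are finite, as the estimator $0$ shows. The Bayes rule and its weight are

$$
\delta_\lambda=\frac{xy}{x^2+1+\lambda},\qquad 
D_\lambda=\frac{x^2+1+\lambda}{(1+\lambda)^{(K+5)/2}}\,e^{-\lambda|z|^2/(2+2\lambda)} .
$$

We have $D_\lambda\le D_0=1+x^2$, and $D_\lambda\to D_0$ as $\lambda\to0$. With $e_\lambda=\delta_\lambda-\hat\omega^*$,

$$
\|e_\lambda\|_\lambda^2\le\lambda^2\int\frac{x^2\,dx}{(1+x^2)^3}\int|y|^2e^{-\lambda|y|^2/4}dy=C\lambda^{1-K/2}\le C .
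$$

Suppose that $\hat\omega^*+e$ is at least as good as $\hat\omega^*$. By (3), $\|e-e_\lambda\|_\lambda\le\|e_\lambda\|_\lambda$. So $\|e\|_\lambda$ is bounded, and $\|e\|_0<\infty$ by Fatou's lemma. Expanding the square also gives

$$
\|e\|_\lambda^2\le2\int e^Te_\lambda D_\lambda .
$$

The part of this integral over $|z|\le M$ tends to zero, because $e_\lambda\to0$ uniformly there. The rest is at most $C\|e\,1_{\{|z|>M\}}\|_0$. Letting $\lambda\to0$ and then $M\to\infty$ gives $\|e\|_0=0$.

**Inadmissibility for $K\ge3$.** Consider

$$
\delta(x,y)=\frac{xy}{1+x^2}-\epsilon\,y\,\frac{1+x^2}{x}\,e^{x^2/2}\,U(x,y),
$$

with the following function $U$. Let $R=(R_0^2+|y|^2)^{1/2}$, where $R_0\ge6$, and let $h=R^{-1/6}$. Set

$$
U=U^{(1)}+U^{(2)},\qquad U^{(1)}=R^{-5/2}h^{-1}G(x/h),\qquad U^{(2)}=\tfrac12R^{-9/2}x^2\,1_{\{|x|\le1\}} .
$$

The kernel $G$ vanishes outside $[-1,1]$. On $[-1,1]$ it is the linear combination of $x^2,x^4,\dots,x^{14}$ whose moments $G_j=\int x^{2j}G$ satisfy $G_0=1$ and $G_1=\dots=G_6=0$. It exists because the matrix of this linear system is a nonsingular Gram matrix. Note that $|G(x)|\le Cx^2$ and $|G_j|\le C/(2j+3)$.

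Define

$$
a_j(y)=\int x^{2j}U\,dx=G_jR^{-5/2-j/3}+\frac{R^{-9/2}}{2j+3},\qquad 
V_j(y)=\int x^{2j-2}(1+x^2)^2e^{x^2/2}U^2\,dx .
$$

Write $\delta=\hat\omega^*-\epsilon\gamma$. The risk of $\delta$ minus that of $\hat\omega^*$ is

$$
\Delta=\epsilon^2\mu^2E|\gamma|^2-2\epsilon\mu^2E[\gamma^T\hat\omega^*]+2\epsilon\mu\,E[\nu^T\gamma].
$$

Integrate first over $X$, using $\varphi(x-\mu)=\varphi(\mu)e^{\mu x-x^2/2}$ and the fact that $U$ is even in $x$:

$$
\begin{aligned}
E_X|\gamma|^2&=\varphi(\mu)|y|^2\sum_{j\ge0}\frac{\mu^{2j}V_j}{(2j)!},\qquad 
E_X[\gamma^T\hat\omega^*]=\varphi(\mu)|y|^2\sum_{j\ge0}\frac{\mu^{2j}a_j}{(2j)!},\\
E_X\gamma&=\varphi(\mu)\,y\sum_{j\ge0}\frac{\mu^{2j+1}(a_j+a_{j+1})}{(2j+1)!}.
\end{aligned}
$$

Gaussian integration by parts gives $E[\nu^TF(Y)]=E[Y^TF-\operatorname{div}F]$ for each field $F=y(a_j+a_{j+1})$. Hence

$$
\Delta=-2\epsilon\mu^2\varphi(\mu)\sum_{j\ge0}\frac{\mu^{2j}}{(2j+1)!}\,E\Big[A_j(Y)-\frac\epsilon2(2j+1)|Y|^2V_j(Y)\Big], \tag{9}
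$$

where

$$
A_j=|y|^2(2j\,a_j-a_{j+1})+\operatorname{div}\{y(a_j+a_{j+1})\}.
$$

The functions inside these expectations are bounded uniformly in $j$ and $y$, which justifies the interchanges.

We now bound every term of (9), with constants that do not depend on $j$, $y$ or $R_0$. Split $A_j=A_j^{(1)}+A_j^{(2)}$ according to the two parts of $U$, and use

$$
\operatorname{div}(yR^{-b})=R^{-b}\big(K-b|y|^2/R^2\big).
$$

For $j=0$, the conditions $G_1=0$ and $K\geq3$ give $A_0^{(1)}\ge\frac12R^{-5/2}$. Also

$$
A_0^{(2)}\ge-R^{-5/2}\Big(\frac15+\frac{4}{5R^2}\Big)\ge-\frac14R^{-5/2}.
$$

For $j\ge1$, we have $\frac{2j}{2j+3}-\frac1{2j+5}\ge\frac9{35}$ and $\frac1{2j+3}+\frac1{2j+5}\le\frac{12}{35}$. Therefore

$$
A_j^{(2)}\ge R^{-9/2}\Big[\Big(\frac9{35}-\frac{54}{35R^2}\Big)|y|^2+\frac{3}{2j+3}\Big]\ge\frac15R^{-9/2}\Big(|y|^2+\frac1j\Big).
$$

Only moments $G_i$ with $i\ge7$ contribute to $A_j^{(1)}$ when $j\geq1$, so

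$$
|A_j^{(1)}|\le CR^{-5/2-7/3}\Big(|y|^2+\frac1j\Big)\le CR_0^{-1/3}R^{-9/2}\Big(|y|^2+\frac1j\Big).
$$

For $R_0$ large, we conclude that $A_j\ge\frac1{10}R^{-9/2}|y|^2$ for every $j\ge0$.

Finally, $|U^{(1)}|\le CR^{-5/2}h^{-3}x^21_{\{|x|\le h\}}$, and so

$$
(2j+1)V_j\le C\big(R^{-5}h^{2j-3}+R^{-9}\big)\le CR^{-9/2}.
$$

For $\epsilon>0$ small, every expectation in (9) is positive. Thus $\Delta<0$ whenever $\mu\neq0$. ∎

### 5.5 Proof of Proposition 3.1

Let $q=Z^T\mathbf S^{-1}Z$. From the definitions,

$$
\hat w_c=\frac{M_c\mathbf 1}{\mathbf 1^TM_c\mathbf 1},\qquad M_c=c\,\mathbf S^{-1}+\frac{1-c}{1+q}\,\mathbf S^{-1}ZZ^T\mathbf S^{-1}.
$$

**Part (a).** Under the posterior, $\Lambda=\Sigma^{-1}\sim\mathcal W_L(N-1,\mathbf S^{-1})$ and $\psi\mid\Lambda\sim\mathcal N_L(\Lambda Z,\Lambda)$. The first two Wishart moments give

$$
E[\psi\psi^T\mid\text{data}]=(N-1)\{(1+q)\mathbf S^{-1}+N\,\mathbf S^{-1}ZZ^T\mathbf S^{-1}\}.
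$$

This is proportional to $M_c$ with $c=1/(N+1)$.

**Reduction to Lemma 5.2.** Orthogonal projection onto $\{w:\mathbf 1^Tw=1\}$ does not increase the loss, so we consider only estimators in that hyperplane.

Let $T=\mathbf S+ZZ^T$. Choose $A=A(T)$ measurably so that $AA^T=T$ and $A^{-1}\mathbf 1=(b,0,\dots,0)^T$ with $b>0$. Put $u=A^{-1}Z$, $\xi=A^T\psi$ and $n_*=N-L$. Since $|\mathbf S|=|T|s$ and $dz=|T|^{1/2}du$,

$$
f_\vartheta(u,T)=a(\vartheta)\,|T|^{(n_*-1)/2}e^{-\operatorname{tr}(\Lambda T)/2}\,e^{\xi^Tu}s^{n_*/2-1},
$$

where $a(\vartheta)$ is the normalizing constant.

Portfolios correspond one to one to vectors $d\in\mathbb R^{L-1}$ through $bA^Tw=(1,d)$. Under this correspondence,

$$
(\mathbf 1^T\psi)w-\psi=A^{-T}(0,\ \xi_0d-\xi_1).
$$

So the loss is $Q_T(\xi_0d-\xi_1)$, where $Q_T$ is the lower right block of $A^{-1}A^{-T}$. In particular, $\operatorname{tr}Q_T\le\operatorname{tr}T^{-1}$.

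Moreover, $A^T\mathbf S^{-1}A=I+uu^T/s$, $A^T\mathbf S^{-1}Z=u/s$ and $1+q=1/s$. Hence $A^TM_cA=(uu^T+csI)/s$. It follows that $\hat w_c$ corresponds to $d_c$, and that the two definitions of $t^2$ agree. The portfolio with weight $\lambda$ on $\hat w^{\rm plug}$ corresponds to $\phi\,xy/(x^2+s)$ with $\phi=1+\lambda(1-t^2)/t^2$.

**Part (c).** The stated cap on $\lambda$ is exactly the cap $\phi\le n_*-1$. Both weights lie between $0$ and $Ct^2$, so the Cauchy–Schwarz inequality bounds the squared norm of both portfolios by $C\operatorname{tr}\mathbf S\cdot\operatorname{tr}\mathbf S^{-1}$. This has finite mean because $N-1>L+1$. The risks are thus finite, and Lemma 5.2(a) gives the result.

**Part (b).** Necessity follows from (c). For sufficiency, let $\beta=1/(2c)$. Following the rank one construction of Kiefer and Schwartz (1965), set

$$
\Lambda=I+\gamma\gamma^T,\qquad\psi=\sqrt v\,\gamma,\qquad(\gamma,v)\in\mathbb R^L\times(0,\infty),
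$$

and give $(\gamma,v)$ the density $a(\vartheta)^{-1}v^{\beta-2}e^{-v/2}$. Substitute $g=A^T\gamma$, so that $\xi=\sqrt v\,g$, $\gamma^TT\gamma=|g|^2$ and $d\gamma=|T|^{-1/2}dg$. Then

$$
\int v\,gg^Te^{\sqrt v\,g^Tu-|g|^2/2}dg=(2\pi)^{L/2}v^2e^{v|u|^2/2}(uu^T+I/v).
$$

Integrating over $v$ with (7) gives (4), with

$$
H_c(T)=C\,2^\beta\,\Gamma(\beta+1)\,|T|^{n_*/2-1}e^{-\operatorname{tr}T/2}.
$$

This is a multiple of the $\mathcal W_L(N-1,I)$ density, under which $\operatorname{tr}T^{-1}$ is integrable for $N\ge L+3$. Lemma 5.2(b) completes the proof. ∎

### 5.6 Proof of Proposition 3.2

Put $W=X^2+S_{11}$ and $V=XY+S_{12}$, and use the parameters

$$
\eta=\Sigma_{11}^{-1/2},\quad\rho=\frac{\Sigma_{12}}{\Sigma_{11}},\quad\tau^2=\Sigma_{22}-\rho^2\Sigma_{11},\quad\alpha_1=\eta\mu,\quad\alpha_2=\nu-\rho\mu,\quad q=\tfrac12|\alpha|^2 .
$$

**Part (a).** Let $b=1/c-1$. Then $0<b\le n-3-J$ and

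$$
\hat\beta_c=\frac{V+bXY}{W+bX^2}.
$$

*Step 1: a differential identity.* All our priors have $\tau=1$ and $\eta\ge e$. For $J=0$, the density with respect to a fixed measure is $f=\eta^{n+1}e^{-q}\mathcal E$, where

$$
\mathcal E=\exp\{-\tfrac12\eta^2W+\eta\alpha_1X+\rho V-\tfrac12\rho^2W+\alpha_2(Y-\rho X)\}.
$$

In this case let $\mathcal D=\partial_\rho$, and omit the variable $\omega$ below.

For $J=1$, call the extra pair $(X_0,Y_0)$ and its mean $(\mu_0,\rho\mu_0+\omega)$. Give $\mu_0$ the conditional prior $\mathcal N(0,1-\eta^{-2})$ and integrate it out. This multiplies $\mathcal E$ by $\varphi(X_0)\varphi(Y_0-\rho X_0-\omega)$. We include this factor in $\mathcal E$, and let $\mathcal D=\partial_\rho-X_0\partial_\omega$, which annihilates it.

In both cases, writing $\partial_i=\partial/\partial\alpha_i$,

$$
\begin{aligned}
\partial_1\mathcal E&=\eta X\mathcal E, &\partial_2\mathcal E&=(Y-\rho X)\mathcal E,\\
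\mathcal D\mathcal E&=(V-\rho W-\alpha_2X)\mathcal E,\qquad &\partial_\eta\mathcal E&=(\alpha_1X-\eta W)\mathcal E .
\end{aligned}
$$

Let $\Omega=\alpha_1\partial_2-\alpha_2\partial_1$. Since $\mu\hat\beta_c-\nu=\alpha_1(\hat\beta_c-\rho)/\eta-\alpha_2$, these relations give

$$
\eta\,(W+bX^2)(\mu\hat\beta_c-\nu)\,\mathcal E=(\alpha_1\mathcal D+\alpha_2\partial_\eta+bX\Omega)\,\mathcal E . \tag{10}
$$

Take a prior density $\pi=\eta^{1-n}e^qP$ in $(\rho,\omega,\eta,\alpha)$, where $P=P(\rho,\omega,\eta,q)\geq0$ is Lipschitz with compact support. Then $f\pi=\eta^2\mathcal EP$. Multiply (10) by $\alpha_1P$ and integrate by parts over the parameters. For the last term, use $\Omega P=0$, $\Omega\alpha_1=-\alpha_2$, and then $X\mathcal E=\eta^{-1}\partial_1\mathcal E$. The result is

$$
(W+bX^2)(\hat\beta_c-\delta_\pi)D_\pi=-\int\mathcal E\,\alpha_1\Big[\alpha_1\mathcal DP+\alpha_2\Big(\partial_\eta+\frac b\eta\partial_q\Big)P\Big], \tag{11}
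$$

where $D_\pi=\int\mu^2f\pi$.

*Step 2: the priors.* The bracket in (11) vanishes for every function of $q-b\log\eta$. Fix a smooth $\Psi\ge0$, not identically zero, with support in $[-b-1,-b]$. Put

$$
\pi_0=\eta^{1-n}e^q\,\Psi(q-b\log\eta),\qquad\pi=h^2\pi_0,
$$

where $h(\rho,\omega,\eta)$ is Lipschitz with compact support. Write $\ell=\log\eta$. On the support of $\pi_0$,

$$
\ell\ge1,\qquad b\ell-b-1\le q\le b\ell-b,\qquad\pi_0\le C\eta^{1-n+b}\le C\eta^{-2-J}. \tag{12}
$$

So $\pi$ has compact support, and its Bayes risk is finite.

The right side of (11) now equals $-2\int f\pi_0\,h\mu\,\eta^{-1}(\alpha_1\mathcal Dh+\alpha_2h_\eta)$. By the Cauchy–Schwarz inequality,

$$
(\hat\beta_c-\delta_\pi)^2D_\pi\le\frac4{W^2}\int f\pi_0\,\eta^{-2}(\alpha_1\mathcal Dh+\alpha_2h_\eta)^2 .
$$

We integrate this over the data. The variable $\eta^2W$ is $\chi^2_{n+1+2M}$, where $M$ is Poisson with mean $\alpha_1^2/2$. Hence

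$$
E\,W^{-2}=\eta^4E\frac1{(n-1+2M)(n-3+2M)}\le\eta^4E\frac{1}{(M+1)(M+2)}\le\frac{C\eta^4}{(1+\alpha_1^2)^2}.
$$

When $J=1$, $X_0$ is standard normal and independent of $W$. Therefore

$$
\|\hat\beta_c-\delta_\pi\|_\pi^2\le C\int\pi_0\,\eta^2\,\frac{\alpha_1^2(h_\rho^2+h_\omega^2)+\alpha_2^2h_\eta^2}{(1+\alpha_1^2)^2}.
$$

On the set (12) we have $\alpha_2^2\le2b\ell$. For fixed $\eta$, integrating over that set in polar coordinates gives

$$
\int\frac{d\alpha}{1+\alpha_1^2}=\int\frac{2\pi\,dq}{\sqrt{1+2q}}\le C\ell^{-1/2}.
$$

Change variable to $\zeta=1+\int_e^\eta(\log v)^{-1/2}dv$, which satisfies $1\le\zeta\le\eta$. We obtain

$$
\begin{aligned}
\|\hat\beta_c-\delta_\pi\|_\pi^2&\le C\int\eta^{-J}\ell^{-1/2}(h_\rho^2+h_\omega^2+\ell h_\eta^2)\,d\rho\,d\omega\,d\eta\\
&\le C\int_{\zeta\ge1}\zeta^{-J}(h_\rho^2+h_\omega^2+h_\zeta^2)\,d\rho\,d\omega\,d\zeta .
\end{aligned} \tag{13}
$$

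*Step 3: the cutoffs.* For $J\in\{0,1\}$ and $j\ge1$, the weighted measure in the last line of (13) gives mass at most $Cj4^j$ to the ball of radius $2^{j+1}$.

Let $L_i=\sum_{j\le i}1/j$. Define $h_i$ as a radial function of $(\rho,\omega,\zeta)$ as follows. It equals 1 up to radius 2, decreases linearly by $1/(jL_i)$ between the radii $2^j$ and $2^{j+1}$ for $j=1,\dots,i$, and vanishes beyond. Then (13) is at most

$$
C\sum_{j\le i}\frac{j4^j}{(2^jjL_i)^2}=\frac{C}{L_i}\longrightarrow0 .
$$

Since $h_i=1$ on the ball of radius 2, which has positive mass under $\pi_0$, the weights $D_\pi$ have a common positive lower bound at each data point. Lemma 5.1 proves (a).

**Part (b).** Let $\hat\rho=S_{12}/S_{11}$ and $t=X/\sqrt W$. Both estimators have the form

$$
\hat\rho+\phi\,\frac{X}{W}\,(Y-\hat\rho X).
$$

For $\hat\beta_c$ we have $\phi=\phi_c=1/\{t^2+c(1-t^2)\}$, and for its competitor $\phi=\min\{\phi_c,n-1\}$.

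Given $(X,S_{11})$, the variables $\hat\rho\sim\mathcal N(\rho,\tau^2/S_{11})$ and $Y\sim\mathcal N(\rho X+\alpha_2,\tau^2)$ are independent. So the risk is

$$
\alpha_2^2\,E\Big(\frac{\phi\mu X}{W}-1\Big)^2+\mu^2\tau^2\,E\Big[\frac1W\Big\{1+\frac{(\phi-1)^2t^2}{1-t^2}\Big\}\Big].
$$

It is finite, because $0\le\phi-1\le C(1-t^2)$. The truncation is active with positive probability, and it strictly lowers the second term when $\mu\neq0$.

For the first term, condition on $|t|$, and put $a=\alpha_1|t|$ and $\varrho=\eta\sqrt W$. The conditional expectation is proportional to

$$
M(\phi)=\int_0^\infty\varrho^ne^{-\varrho^2/2}\Big[\Big(\frac{a^2\phi^2}{\varrho^2}+1\Big)\cosh(a\varrho)-\frac{2a\phi}\varrho\sinh(a\varrho)\Big]d\varrho .
$$

Integrating the last term by parts gives

$$
\tfrac12M'(\phi)=a^2\int_0^\infty\varrho^{n-2}e^{-\varrho^2/2}\,\Gamma_\phi(a\varrho)\,d\varrho ,
$$

where $\Gamma_\phi$ is the function (5) with $n_*=n$. This is nonnegative for $\phi\ge n-1$, so the truncation does not increase the first term. ∎
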